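# Sharp Criteria for Lebesgue-type Inequalities for Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which property of a dictionary in a real Hilbert space makes Orthogonal Matching Pursuit as accurate as best $m$-term approximation. Suppose that the dictionary has at least $n+m$ elements, and that every combination of $n+m$ of them satisfies $(\sum|c_i|)^2\le\frac43n\|\sum c_i\phi_i\|^2$. We prove that the error after $n$ steps is then at most the best $m$-term error. No separate assumption on coherence, restricted isometry or unconditionality is needed. With any constant larger than $4/3$, even exact recovery can fail, for a fixed $m$ and arbitrarily large $n$.

For infinite dictionaries with a bounded biorthogonal system, and for the algorithm started from an arbitrary finite set of elements, we also find the order of the required number of steps. It is $O(m)$ if and only if the coefficients satisfy a weak $\ell_2$ estimate.

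***Keywords**: orthogonal matching pursuit (OMP), best $m$-term approximation, Lebesgue-type inequalities, Nikol'skii inequality, dictionaries*

## 1. Introduction

This paper compares the error of OMP with the error of best $m$-term approximation. Livshitz [7], and after him Ye and Wei [14], made this comparison for dictionaries of small coherence. We look for the property of the dictionary that is responsible for such estimates.

We begin with the definitions. A dictionary $D$ in a real Hilbert space $H$ is a set of unit vectors with dense span. It is $\mu$-coherent if $|\langle\phi,\psi\rangle|\le\mu$ for all distinct $\phi,\psi\in D$. For a finite set $S\subset D$, let $\mathrm{Proj}_S$ be the orthogonal projection onto its span. Put
$$\|f\|_D:=\sup_{\phi\in D}|\langle f,\phi\rangle|,\qquad \sigma_m(f):=\inf_{|S|\le m}\|f-\mathrm{Proj}_Sf\|.$$

ORTHOGONAL MATCHING PURSUIT. Given $f\in H$ and a finite *initial set* $\Lambda\subset D$, let $f_0:=f-\mathrm{Proj}_\Lambda f$. For $k\ge1$, choose $g_k\in D$ and define $f_k$ by
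$$|\langle f_{k-1},g_k\rangle|=\|f_{k-1}\|_D,\qquad f_k:=f-\mathrm{Proj}_{\Lambda\cup\{g_1,\dots,g_k\}}f.$$

Unless an initial set is mentioned, $\Lambda=\varnothing$, which gives the usual algorithm. General initial sets appear in [15]. Our upper estimates hold for every realization, that is, for every sequence of maximizers.

A *Lebesgue-type inequality* is an estimate
$$\|f_{A(m)}\|\le B\sigma_m(f),\qquad f\in H.\tag{1}$$
For $\mu$-coherent dictionaries and $m\le c/\mu$, Gilbert, Muthukrishnan and Strauss [5] obtained (1) with $A(m)=m$ and $B=8\sqrt m$. Donoho, Elad and Temlyakov [3], and then Temlyakov and Zheltov [11], obtained a constant $B$, with a superlinear $A(m)$ and a shorter range of $m$. The next theorem removed both losses.

**Theorem 1** ([7], [14]). *If $D$ is $\mu$-coherent and $m\le1/(20\mu)$, then (1) holds with $A(m)=2m$. One may take $B=2.7$ by [7], and any $B>2.47$ by [14].*

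Zhang [15] replaced coherence by the restricted isometry property; see also [1] and [12]. More general results use Nikol'skii-type inequalities. Let $\nu(m,M)\in[1,\infty]$ be the least constant such that
$$\Big(\sum_{\phi\in S}|c_\phi|\Big)^2\le\nu(m,M)\Big\|\sum_{\phi\in T}c_\phi\phi\Big\|^2\tag{2}$$
for all $S\subset T\subset D$ with $|S|\le m$, $|T|\le M$, and all real $c_\phi$. Put $\nu(M):=\nu(M,M)$. If $\nu(m,M)$ is finite, then any $M$ or fewer elements are linearly independent. The quantity $\nu(m,M)$ is a sparse analogue of the compatibility constant used for the Lasso [4].

**Theorem 2** ([8], [10]; Hilbert space case). *Suppose that $\|\sum_Sc_\phi\phi\|\le U\|\sum_Tc_\phi\phi\|$ for all $S,T,c_\phi$ as in (2). Then (1) holds with an absolute $B$ in each of the following cases, provided $A(m)+m\le M$:*

*(a) $\nu(k)\le C_1^2k$ for $k\le m$, and $A(m)=\lceil C(C_1)U^2\ln(U+1)\,m\rceil$;*

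*(b) $\nu(k,M)\le V^2k$ for $k\le m$, and $A(m)=\lceil CV^2m\ln(1+\min(U,Vm))\rceil$.*

For further developments see [2], and for recent applications see [9]. Both parts need a bounded unconditionality constant $U$ to give $O(m)$ steps.

Our aim is to prove (1) from (2) alone, with $B=1$ and with sharp constants in the hypotheses. An inequality of this type is unavoidable in stable recovery. Indeed, if any method recovers all $m$-sparse coefficient vectors with $\ell_1$ error at most $C\sqrt m$ times the norm of the noise, then $\nu(2m)\le C^2m$.

**Theorem 3.** *Let $m,n\ge1$.*

*(a) If $D$ has at least $n+m$ elements and*
$$\nu(n+m)\le\tfrac43\,n,$$
*then $\|f_n\|\le\sigma_m(f)$ for every $f\in H$.*

*(b) For any dictionary, the same conclusion holds for OMP with initial set $\Lambda$ if*
$$\nu(m,|\Lambda|+n+m)\le\tfrac14\,n.$$

Neither $4/3$ nor $1/4$ can be increased, however large a factor $B$ or a ratio $n/m$ is allowed.

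**Theorem 4.** *For every $\varepsilon>0$ there is an $m$ with the following property. For infinitely many $n$ there are a normalized basis $D$ of $\mathbb R^{n+m}$ and a vector $f$ such that*
$$\nu(n+m)\le(\tfrac43+\varepsilon)n,\qquad \nu(m,n+m)\le(\tfrac14+\varepsilon)n,\qquad \sigma_m(f)=0,$$
*and $f_n\ne0$ for every realization of OMP.*

When all initial sets are allowed, part (b) of Theorem 3 has a converse. It is a counterpart for OM​P of the Konyagin–Temlyakov description of the bases for which thresholding is nearly optimal [6].

**Theorem 5.** *Let $D$ be an infinite dictionary with a bounded biorthogonal system $\{\phi^*\}$, for example a normalized Schauder basis. Put*
$$W_m:=\sup_{|S|\le m}\max_\pm\Big\|\sum_{\phi\in S}\pm\phi^*\Big\|^2.$$
*For $B\ge1$, let $A_B(m)$ be the least $n\ge1$ such that $\|f_n\|\le B\sigma_m(f)$ for every $f$, every finite initial set and every realization. Then*
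$$\frac{W_m}{B^2W_1}\le A_B(m)\le\lceil4W_m\rceil.\tag{3}$$
*In particular, the following are equivalent:*

*(i) $A_B(m)=O(m)$ for some $B$;*

*(ii) $A_1(m)=O(m)$;*

*(iii) there is a constant $C$ such that, for all $f$ and $k$, the $k$-th largest of the numbers $|\langle f,\phi^*\rangle|$ is at most $Ck^{-1/2}\|f\|$.*

Sums of biorthogonal functionals were used for upper estimates in [2]. Wojtaszczyk [13] proved that every normalized quasi-greedy basis of a Hilbert space satisfies (iii). For all such bases we therefore get (1) with $A(m)=O(m)$ and $B=1$. For conditional ones, Theorem 2 has an additional unbounded factor.

We record two more consequences of Theorem 3.

**Corollary 1.** *For every $C_1\in[1,3/2)$ there is an integer $K$ such that, if $\nu(k)\le C_1^2k$ for all $k\le(K+1)m$, then $\|f_{Km}\|\le\sigma_m(f)$ for every $f$.*

This hypothesis concerns all orders $k$, whereas Theorem 4 concerns the single order $n+m$. We do not claim that $3/2$ is optimal.

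**Corollary 2.** *If $D$ is $\mu$-coherent and $m\le1/(10\mu)$, then $\|f_{5m}\|\le\sigma_m(f)$ for every $f$.*

The proof of Theorem 3 turns an unsuccessful run of OMP into a vector violating (2). We combine the increments of the run with random signs, which change as the greedy correlations decrease. Every level of the correlations then contributes to one inequality, and no logarithm is lost.

## 2. Preliminary lemmas

For a finite linearly independent set $T\subset D$, let $\{\phi^T\}$ be the basis of $\operatorname{span}T$ biorthogonal to $T$.

**Lemma 1.** *(a) For a fixed pair $S\subset T$, the least constant in (2) is*
$$\max_{|\zeta_\phi|\le1}\Big\|\sum_{\phi\in S}\zeta_\phi\phi^T\Big\|^2.$$

*(b) If $|\zeta_\phi|\le1$ for all $\phi\in T$, then*
$$\Big\|\sum_{\phi\in T}\zeta_\phi\phi^T\Big\|^2+\sum_{\phi\in T}(1-\zeta_\phi^2)\le\nu(|T|).$$

*Proof.* If $y=\sum_Tc_\phi\phi$, then $\sum_S|c_\phi|=\max_\zeta\langle y,\sum_S\zeta_\phi\phi^T\rangle$. Maximizing over unit vectors $y$ gives (a).

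For (b), take independent signs $\epsilon_\phi$ with means $\zeta_\phi$. By (a),
$$\nu(|T|)\ge\mathbb E\Big\|\sum\epsilon_\phi\phi^T\Big\|^2=\Big\|\sum\zeta_\phi\phi^T\Big\|^2+\sum(1-\zeta_\phi^2)\|\phi^T\|^2.$$
Finally, $\|\phi^T\|\ge\langle\phi^T,\phi\rangle=1$. □

The next lemma supplies the random signs.

**Lemma 2.** *Let $1\le\kappa\le2$ and $p:=(\kappa-1)/(\kappa+1)$. There are random processes $X,Y$ on $[0,\infty)$ with $|X|=1$ and $|Y|\le1$ such that, for $s,\ell\ge0$,*
$$\mathbb E\,X(s)X(s+\ell)=e^{-\kappa\ell},\tag{4}$$
$$\mathbb E\,Y(s)X(s+\ell)=e^{-\kappa\ell}-(1-p^2)e^{-\ell},\qquad \mathbb E\,Y(s)^2=p^2.\tag{5}$$

*Proof.* Let $J$ be a Poisson process of rate $\kappa/2$. The random telegraph signal $X(s):=(-1)^{J(s)}$ satisfies (4). Define
$$Y(s):=p\Big(X(s)-2\int_0^\infty e^{-x}X(s+x)\,dx\Big).$$
Then $|Y|\le3p\le1$. If $\kappa=1$, then $Y=0$ and (5) is clear. For $\kappa>1$ we have
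$$I(\ell):=\int_0^\infty e^{-x}e^{-\kappa|x-\ell|}\,dx=\frac{2\kappa}{\kappa^2-1}e^{-\ell}-\frac1{\kappa-1}e^{-\kappa\ell}.$$
The first expectation in (5) equals $p(e^{-\kappa\ell}-2I(\ell))$, which is the stated value. The second equals
$$p^2\Big(1-4I(0)+4\int_0^\infty e^{-\ell}I(\ell)\,d\ell\Big).$$
Both $I(0)$ and the last integral equal $1/(\kappa+1)$. □

The last lemma is needed only for Theorem 4. For $r,\theta\in(0,1)$ and $c>0$, put
$$\eta:=1-\theta,\qquad \alpha(z):=\frac{cz}{1-rz},\qquad \beta(z):=\frac{1-z}{1-\theta z}-\alpha(z).\tag{6}$$
We have $\beta(\theta)=0$ exactly when $c=c_0:=(1-r\theta)/(\theta(1+\theta))$.

**Lemma 3.** *For every $\delta>0$ there are $r,\theta$ such that, for all $c$ sufficiently close to $c_0$, we have $2\eta+c<1$ and*
$$4|\alpha(z)|^2<1+\delta,\qquad 3|\alpha(z)|^2+|\beta(z)|^2<1+\delta\qquad(|z|=1).\tag{7}$$

*Proof.* By continuity it suffices to treat $c=c_0$. Let $\alpha_*(z):=(1-r)z/(2(1-rz))$. The map $2\alpha_*$ takes the unit circle to the circle with diameter $[-\frac{1-r}{1+r},1]$. Hence $|\alpha_*|\le1/2$ there, and
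$$3|\alpha_*|^2+|1-\alpha_*|^2=\tfrac34+|2\alpha_*-\tfrac12|^2\le\tfrac34+\Big(\tfrac12+\frac{1-r}{1+r}\Big)^2.$$
Fix $r$ so that the right side is less than $1+\delta/2$, and let $\theta\to1$. Then $c_0\to(1-r)/2$ and $\alpha\to\alpha_*$ uniformly. Outside any arc around $z=1$, we also have $\beta\to1-\alpha_*$ uniformly.

It remains to check the second inequality in (7) on a short arc, where $\alpha$ is as close to $1/2$ as we wish. The values of $(1-z)/(1-\theta z)$ lie on the circle with diameter $[0,2/(1+\theta)]$. Thus $|\beta|\le\frac12+\eta+|\alpha-\frac12|$, and the inequality follows. □

## 3. Notations

In this section and the next we fix a realization of OMP, with initial set $\Lambda$, for which $\|f_n\|>\sigma_m(f)$. There are then $S\subset D$ with $|S|\le m$ and $a\in\operatorname{span}S$ such that
$$\xi:=f-a\quad\text{satisfies}\quad\|\xi\|<\|f_n\|.\tag{8}$$
For $k\le n$ we have $\langle f_k,a\rangle=\|f_k\|^2-\langle f_k,\xi\rangle>0$. Hence $\|f_k\|_D>0$, and $g_1,\dots,g_n$ are distinct elements outside $\Lambda$.

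We assume that $\Lambda\cup S\cup\{g_1,\dots,g_n\}$ is contained in a finite linearly independent set $T\subset D$. Put
$$T_1:=S\setminus\Lambda,\qquad T_2:=\{g_1,\dots,g_n\}\setminus S.$$
For $\phi\in T_1\cup T_2$, let $j(\phi):=k$ if $\phi=g_k$, and $j(\phi):=n+1$ if $\phi$ was not selected in the first $n$ steps.

Define
$$v_k:=f_{k-1}-f_k\quad(1\le k\le n),\qquad v_{n+1}:=f_n-\xi.$$
These vectors lie in $\operatorname{span}(\Lambda\cup T_1\cup T_2)$, and their sum is $a-\mathrm{Proj}_\Lambda f$. For $k\le n$, the vector $v_k$ lies in the span of $\Lambda\cup\{g_1,\dots,g_k\}$. Consequently
$$\langle v_k,\phi^T\rangle=0\quad\text{for }k<j(\phi),\qquad\quad \sum_{k=1}^{n+1}\langle v_k,\phi^T\rangle=0\quad\text{for }\phi\in T_2.\tag{9}$$
The vectors $v_1,\dots,v_n,f_n$ are mutually orthogonal.

For $1\le k\le n+1$, let
$$\tau_k:=\min_{0\le l<k}\|f_l\|_D,\qquad s_k:=\ln(\tau_1/\tau_k).$$
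For $k\le n$ we have $\|v_k\|\ge|\langle v_k,g_k\rangle|=|\langle f_{k-1},g_k\rangle|\ge\tau_k$. Therefore
$$Q:=\sum_{k=1}^n\tau_k^{-2}\|v_k\|^2\ge n.\tag{10}$$

Finally, fix $\kappa\in[1,2]$, take $X,Y,p$ from Lemma 2, and set
$$Z:=\sum_{k=1}^{n+1}\frac{X(s_k)}{\tau_k}v_k,\qquad u:=\sum_{k=1}^{n+1}\tau_k^{\kappa-1}v_k,\qquad h:=\sum_{k=1}^n\tau_k^{-\kappa-1}v_k+\tau_{n+1}^{-\kappa-1}f_n.$$

## 4. Main lemmas

We first estimate $\langle h,u\rangle$ from above and from below.

**Lemma 4.** *We have*
$$\frac{\kappa}{\kappa+1}\langle h,u\rangle\le\sum_{\phi\in T_1\cup T_2}\tau_{j(\phi)}^{-\kappa}|\langle u,\phi^T\rangle|.$$

*Proof.* Put $\tau_0:=\infty$. Summation by parts gives
$$h=\sum_{k=1}^{n+1}(\tau_k^{-\kappa-1}-\tau_{k-1}^{-\kappa-1})f_{k-1}.$$
In particular, $h$ is orthogonal to $\Lambda$. The $k$-th coefficient is nonzero only if $\tau_k<\tau_{k-1}$, and in that case $\|f_{k-1}\|_D=\tau_k$.

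Let $\phi\in T_1\cup T_2$ and $j=j(\phi)$. Since $\langle f_{k-1},\phi\rangle=0$ for $k>j$,
$$|\langle h,\phi\rangle|\le\sum_{k=1}^j\tau_k(\tau_k^{-\kappa-1}-\tau_{k-1}^{-\kappa-1})\le(\kappa+1)\int_{\tau_j}^\infty\tau^{-\kappa-1}\,d\tau=\frac{\kappa+1}{\kappa}\tau_j^{-\kappa}.$$
Now expand $u$ in the elements of $\Lambda\cup T_1\cup T_2$. □

**Lemma 5.** *We have $2\langle h,u\rangle>Q+\mathbb E\|Z\|^2$.*

*Proof.* Let $\Gamma:=\tau_{n+1}^{\kappa-1}\sum_{k=1}^n\tau_k^{-\kappa-1}\langle v_k,v_{n+1}\rangle$. By orthogonality and (4),
$$\langle h,u\rangle=Q+\Gamma+\tau_{n+1}^{-2}\langle f_n,v_{n+1}\rangle,$$
$$\mathbb E\|Z\|^2=Q+2\Gamma+\tau_{n+1}^{-2}\|v_{n+1}\|^2.$$
As in [8] and [15], we use the polarization identity
$$2\langle f_n,v_{n+1}\rangle-\|v_{n+1}\|^2=\|f_n\|^2-\|\xi\|^2.$$
Its right side is positive by (8), and the lemma follows. □

These two estimates produce a long vector with small correlations on $T$.

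**Lemma 6.** *There are random numbers $\zeta_\phi\in[-1,1]$, $\phi\in T$, which vanish outside $T_1\cup T_2$, satisfy $\mathbb E\zeta_\phi^2\le p^2$ on $T_2$, and for which $w:=\sum_T\zeta_\phi\phi^T$ satisfies*
$$\mathbb E\|w\|^2>\Big(\frac{\kappa}{\kappa+1}\Big)^2Q.$$

*Proof.* Let $\phi\in T_1\cup T_2$ and $j=j(\phi)$. By (4) and the first part of (9),
$$\mathbb E\,X(s_j)\langle Z,\phi^T\rangle=\sum_{k\ge j}\Big(\frac{\tau_k}{\tau_j}\Big)^\kappa\frac{\langle v_k,\phi^T\rangle}{\tau_k}=\tau_j^{-\kappa}\langle u,\phi^T\rangle.$$
If $\phi\in T_2$, the process $Y$ gives the same value. Indeed, by (5) and both parts of (9),
$$\mathbb E\,Y(s_j)\langle Z,\phi^T\rangle=\tau_j^{-\kappa}\langle u,\phi^T\rangle-\frac{1-p^2}{\tau_j}\sum_{k\ge j}\langle v_k,\phi^T\rangle=\tau_j^{-\kappa}\langle u,\phi^T\rangle.$$
Define
$$\zeta_\phi:=\operatorname{sign}\langle u,\phi^T\rangle\cdot\begin{cases}X(s_{j(\phi)}),&\phi\in T_1,\\ Y(s_{j(\phi)}),&\phi\in T_2,\\ 0,&\text{otherwise.}\end{cases}$$
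Put $\lambda:=\kappa/(\kappa+1)$. The two identities and Lemma 4 give $\mathbb E\langle w,Z\rangle\ge\lambda\langle h,u\rangle$. Using $\|w-\lambda Z\|^2\ge0$ and Lemma 5, we obtain
$$\mathbb E\|w\|^2\ge2\lambda\,\mathbb E\langle w,Z\rangle-\lambda^2\,\mathbb E\|Z\|^2\ge\lambda^2\big(2\langle h,u\rangle-\mathbb E\|Z\|^2\big)>\lambda^2Q.\qquad\square$$

## 5. Proof of Theorem 3 and its corollaries

Suppose that $\|f_n\|>\sigma_m(f)$, and choose $S$ as in Section 3.

For (a), extend $S\cup\{g_1,\dots,g_n\}$ to a set $T\subset D$ of exactly $n+m$ elements. It is linearly independent because $\nu(n+m)<\infty$. Apply Lemma 6 with $\kappa=2$, so that $p=1/3$. We have $|T_1|\le m$ and $|T_2|\le n$. Taking expectations in Lemma 1(b) and using (10) gives
$$\nu(n+m)>\frac49n+(n+m)-m-\frac19n=\frac43n,$$
contrary to the hypothesis.

For (b), take $T=\Lambda\cup S\cup\{g_1,\dots,g_n\}$, which is again linearly independent. Apply Lemma 6 with $\kappa=1$. Now $Y=0$, so $\zeta$ is supported in $S$. Lemma 1(a) gives
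$$\nu(m,|\Lambda|+n+m)\ge\mathbb E\|w\|^2>n/4,$$
again a contradiction. This proves Theorem 3. □

**Remark 1.** For the weak selection rule $|\langle f_{k-1},g_k\rangle|\ge t\|f_{k-1}\|_D$, $0<t\le1$, the only change is that (10) becomes $Q\ge t^2n$. Part (b) then holds with $t^2n/4$ in place of $n/4$. Choosing $p=t^2/(4-t^2)$ proves part (a) with $4n/(4-t^2)$ in place of $4n/3$.

*Proof of Corollary 1.* Put $K=q^2$, where $q$ is a large integer. Let $S\subset T$, $|S|\le m$, $|T|\le(K+1)m$, and let $y=\sum_Tc_\phi\phi$ have norm one. Write $a=\sum_S|c_\phi|$ and $b=\sum_{T\setminus S}|c_\phi|$.

We use Maurey's sampling argument. If $b>0$, replace the part of $y$ on $T\setminus S$ by the average of $qm$ independent vectors, each equal to $b\operatorname{sign}(c_\phi)\phi$ with probability $|c_\phi|/b$. The resulting vector has at most $(q+1)m$ terms, its coefficients have $\ell_1$ norm $a+b$, and its expected squared norm is at most $1+b^2/(qm)$. Hence, also when $b=0$,
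$$a+b\le C_1\sqrt{(q+1)m}\,\Big(1+\frac b{\sqrt{qm}}\Big).$$
Rearranging, and then using $a+b\le C_1\sqrt{(K+1)m}$, we get
$$a\le\Big(1-\frac1{C_1}\sqrt{\frac q{q+1}}\Big)(a+b)+\sqrt{qm}\le\Big(C_1-\sqrt{\frac q{q+1}}\Big)\sqrt{(K+1)m}+\sqrt{qm}.$$
Since $C_1<3/2$, the right side is at most $\frac12\sqrt{Km}$ for large $q=q(C_1)$. Theorem 3(b) applies with $n=Km$. □

*Proof of Corollary 2.* To estimate $\nu(m,6m)$, we may enlarge $S$ within $T$ and assume $|T\setminus S|\le5m$. With $a,b$ as above,
$$\Big\|\sum_Tc_\phi\phi\Big\|^2\ge\frac{a^2}m+\frac{b^2}{5m}-\frac{(a+b)^2}{10m}=\frac{8a^2+(a-b)^2}{10m}.$$
Thus $\nu(m,6m)\le5m/4$, and Theorem 3(b) applies with $n=5m$. □

## 6. Proof of Theorem 4

The notation of Sections 3 and 4 is not used here. Put $\delta=\varepsilon/4$ and fix $r,\theta$ from Lemma 3. Let $L,N$ be positive integers, and set
$$m:=2L+2,\qquad n:=LN.$$
Limits and $O$-terms refer to $N\to\infty$ with $r,\theta,L$ fixed.

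**The dictionary.** Along with (6), consider $\Pi(z):=(1-\theta z)/(1-z)$, so that $\Pi(\alpha+\beta)=1$. The Taylor coefficients are $\Pi_0=\beta_0=1$, $\alpha_0=0$ and, for $j\ge1$,
$$\Pi_j=\eta,\qquad\alpha_j=cr^{j-1},\qquad\beta_j=-\eta\theta^{j-1}-cr^{j-1}.$$
A power series acts on sequences by convolution: $(\Pi x)_i:=\sum_{l=0}^i\Pi_{i-l}x_l$.

Take mutually orthogonal vectors $e_{i,k}$, $F_i$, $\omega_i$, where $i\ge0$ and $1\le k\le N$. Let $\|e_{i,k}\|=1$ and $\|F_i\|^2=N^{-1/2}$. The lengths of the $\omega_i$ are chosen below. Put $E_i:=\frac1N\sum_ke_{i,k}$ and
$$V:=\Pi E+\beta(F-E),\qquad G:=\Pi E-\alpha(F-E),\qquad\gamma_{i,k}:=G_i+e_{i,k}-E_i.$$
Explicitly,
$$\begin{aligned}\gamma_{i,k}&=e_{i,k}+\sum_{l<i}\big(\eta E_l+\alpha_{i-l}(E_l-F_l)\big),\\ V_i&=F_i+\sum_{l<i}\big(\eta E_l+|\beta_{i-l}|(E_l-F_l)\big).\end{aligned}\tag{11}$$
The inverse relations are
$$E=\alpha V+\beta G,\qquad F-E=\Pi(V-G).\tag{12}$$

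Define
$$f^{(l)}:=\sum_{i\ge l}\theta^i(NE_i+\sqrt NF_i),\qquad f:=f^{(0)}.$$
Then $\langle f,e_{i,k}\rangle=\langle f,F_i\rangle=\theta^i$. By (12),
$$f^{(l)}=\sum_{i\ge l}\theta^i\sum_{j=0}^i(P_{i-j}V_j+R_{i-j}G_j),\tag{13}$$
where
$$P:=(N+\sqrt N)\alpha+\sqrt N\,\Pi,\qquad R:=(N+\sqrt N)\beta-\sqrt N\,\Pi.$$
Choose $c$ so that $R(\theta)=0$, that is, $\beta(\theta)=(1+\theta)/(\sqrt N+1)$. Then $c\to c_0$, and Lemma 3 applies for large $N$. In particular, $\|V_j\|^2$ and $\|G_j\|^2$ are at most $2(j+1)N^{-1/2}$, so (13) converges absolutely.

For $j\ge l$, the total coefficient of $G_j$ in (13) is $\theta^jR(\theta)=0$, and that of $V_j$ is $\theta^jP(\theta)$. Thus $f$ lies in the span of $V_0,\dots,V_{L-1}$ and the average
$$V_*:=\eta\sum_{j\ge L}\theta^{j-L}V_j.$$
Let $D$ consist of the normalizations of the $n+m$ vectors
$$\gamma_{i,k}\quad(i<L,\ 1\le k\le N),\qquad V_i\pm\omega_i\quad(i<L),\qquad V_*\pm\omega_L.\tag{14}$$
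By (11), the numbers $\rho_i:=\|\gamma_{i,k}\|$ increase strictly with $i$, and each tends to $1$. For $i\le L$, choose $\|\omega_i\|$ so that the two vectors containing $\omega_i$ have norm $(\rho_i+\rho_{i+1})/2$. Then $\|\omega_i\|\to1$.

We have $\sigma_m(f)=0$. By the triangular form of (11), the span of $D$ contains
$$e_{i,k},\ F_i\quad(i<L),\qquad\omega_i\quad(i\le L),\qquad f^{(L)}.\tag{15}$$
These are $n+m$ nonzero orthogonal vectors. Hence both $D$ and (15) are bases of $H:=\operatorname{span}D$.

**The run of OMP.** We claim that, for $l=0,\dots,L-1$ in turn, OMP selects all the $\gamma_{l,k}$ and then both vectors $V_l\pm\omega_l$.

Suppose that the earlier stages are complete and that $k$ vectors of the $l$-th block have been selected, $0\le k\le N$. By (11), the residual is $f^{(l)}$ with the corresponding $k$ coordinates removed. Its inner product with each remaining vector of this block, and with $V_l$, is $\theta^l$.

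For $i>l$ we have $\theta^i+\eta\sum_{j=l}^{i-1}\theta^j=\theta^l$. The inner products with $\gamma_{i,k'}$ and $V_i$ are therefore
$$\theta^l\Big(1-\frac kN(\eta+\alpha_{i-l})\Big)\qquad\text{and}\qquad\theta^l\Big(1-\frac kN(\eta+|\beta_{i-l}|)\Big).$$
They lie in $[0,\theta^l]$ because $2\eta+c<1$. The same holds for $V_*$ by averaging. Our ordering of the norms now forces OMP to finish the block and then select one of $V_l\pm\omega_l$, say $V_l+\omega_l$.

That step subtracts $\theta^l(F_l+\omega_l)/\|F_l+\omega_l\|^2$ from the residual. The inner product with $V_l-\omega_l$ becomes $(2+o(1))\theta^l$, while those with the other unselected vectors change by $o(1)$. Hence $V_l-\omega_l$ is selected next, and the residual becomes $f^{(l+1)}$. This proves the claim. After $L(N+2)>n$ steps the residual is $f^{(L)}\ne0$, so $f_n\ne0$.

**The constants.** All vectors in (14) have norm $1+o(1)$. By Lemma 1(a), up to a factor $1+o(1)$ it suffices to bound $\|w\|^2$ for $w\in H$ whose inner products with the vectors (14) lie in $[-1,1]$. For $i<L$ put
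$$a_i:=\langle w,V_i\rangle,\quad b_{i,k}:=\langle w,\gamma_{i,k}\rangle,\quad b_i:=\frac1N\sum_kb_{i,k}=\langle w,G_i\rangle,\quad x_i:=\langle w,E_i\rangle.$$
The numbers $a_i$, $b_i$, $\langle w,V_*\rangle$ and $\langle w,\omega_0\rangle,\dots,\langle w,\omega_L\rangle$ also lie in $[-1,1]$. We expand $w$ in the orthogonal basis (15).

By (12), $x=\alpha a+\beta b$ for indices below $L$. Parseval's identity on the circle, the Cauchy–Schwarz inequality and (7) give
$$\sum_{i<L}x_i^2\le(1+\delta)\Big(\frac13\sum_{i<L}a_i^2+\sum_{i<L}b_i^2\Big).$$
Since $\langle w,e_{i,k}\rangle=b_{i,k}-b_i+x_i$, it follows that
$$\sum_{i<L}\sum_k\langle w,e_{i,k}\rangle^2=\sum_{i,k}b_{i,k}^2-N\sum_ib_i^2+N\sum_ix_i^2\le\frac43(1+\delta)n.\tag{16}$$
By (12), $\langle w,F_i\rangle=O(1)$. The directions $F_i$ therefore contribute $O(\sqrt N)$ to $\|w\|^2$, and the directions $\omega_i$ contribute $O(1)$.

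For the last direction, use (13) with $l=L$. The terms with $j\ge L$ combine into a multiple of $V_*$, so
$$|\langle w,f^{(L)}\rangle|\le\sum_{i\ge L}\theta^i\sum_{j=0}^i(|P_j|+|R_j|)\le\theta^L\big(CN+O(\sqrt N)\big).$$
Here $C$ depends only on $r$ and $\theta$, because $\sum_j(|\alpha_j|+|\beta_j|)\le2+2/(1-r)$. As $\|f^{(L)}\|^2\ge N\theta^{2L}$, this direction contributes at most $C^2N+O(\sqrt N)$. Altogether,
$$\limsup_{N\to\infty}\frac{\nu(n+m)}n\le\frac43(1+\delta)+\frac{C^2}L.$$

To estimate $\nu(m,n+m)$, we may also assume that $w$ is orthogonal to all but $m$ of the vectors (14). Then $\sum b_{i,k}^2\le m$ and $b_i=O(1/N)$. By the first inequality in (7), the left side of (16) is at most $\frac14(1+\delta)n+O(1)$. The other estimates are unchanged, so
$$\limsup_{N\to\infty}\frac{\nu(m,n+m)}n\le\frac14(1+\delta)+\frac{C^2}L.$$
Fix $L$ with $C^2/L<\varepsilon/2$. This fixes $m$, and every sufficiently large $N$ gives the required example. □

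## 7. Proof of Theorem 5

Biorthogonality gives $\nu(m,M)\le W_m$ for every $M$. The upper bound in (3) therefore follows from Theorem 3(b).

For the lower bound, let $n=A_B(m)$. Fix a set $S$ with $|S|\le m$, a vector $h=\sum_S\pm\phi^*$, numbers $b_1>\dots>b_n>1$, and a small $\varepsilon>0$. We construct a run that spends all $n$ steps outside $S$.

Every sequence of distinct vectors $\phi^*$ is weakly null, since it is bounded and the span of $D$ is dense. We can thus choose distinct $g_n,g_{n-1},\dots,g_1\in D\setminus S$, in this order, so that the projection of $g_k^*$ onto $\operatorname{span}\{\phi^*:\phi\in S_k\}$ has norm less than $\varepsilon$. Here
$$S_k:=S\cup\{g_{k+1},\dots,g_n\}.$$

For a finite set $T\supset S_0$, put $H_k:=\operatorname{span}\{\phi^T:\phi\in S_k\}$. This is the orthogonal complement of $T\setminus S_k$ in $\operatorname{span}T$. Let $y_k\in H_{k-1}$ be the component of $g_k^T$ orthogonal to $H_k$, and let $h':=\mathrm{Proj}_Th\in H_n$. Since $\phi^T=\mathrm{Proj}_T\phi^*$ tends to $\phi^*$ as $T$ grows, we can fix $T$ with
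$$\|h'-h\|<\varepsilon,\qquad\|y_k-g_k^*\|<\varepsilon\quad(1\le k\le n).$$
The $y_k$ are mutually orthogonal, and $\|y_k\|^2\le W_1$.

Now define
$$\Lambda:=T\setminus S_0,\qquad r_k:=h'+\sum_{l>k}b_ly_l,\qquad f:=r_0-\sum_{\phi\in\Lambda}\langle h',\phi^*\rangle\phi.$$
The residual of $f$ with respect to $\Lambda\cup\{g_1,\dots,g_k\}$ is its projection onto $H_k$, which is $r_k$.

Up to an error of at most $(1+nb_1)\varepsilon$, uniformly in $\phi\in D$, the inner product $\langle r_{k-1},\phi\rangle$ equals $b_l$ if $\phi=g_l$ with $l\ge k$, equals $\pm1$ if $\phi\in S$, and equals zero otherwise. For small $\varepsilon$, OMP with initial set $\Lambda$ therefore selects $g_1,\dots,g_n$, and $f_n=h'$.

On the other hand,
$$f-\sum_{\phi\in S}\langle h',\phi^*\rangle\phi=\sum_{l=1}^nb_ly_l+\sum_{l=1}^n\langle h',g_l^*\rangle g_l,$$
and $|\langle h',g_l^*\rangle|\le\varepsilon(\|h\|+\sqrt{W_1})$. Consequently
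$$\|h\|-\varepsilon\le\|f_n\|\le B\sigma_m(f)\le B\Big(b_1\sqrt{nW_1}+n\varepsilon\big(\|h\|+\sqrt{W_1}\big)\Big).$$
Let $\varepsilon\to0$ and then $b_1\to1$, and take the supremum over $h$. We obtain $W_m\le B^2W_1n$, which proves (3).

By (3), each of (i) and (ii) is equivalent to $W_m=O(m)$. The number $\sqrt{W_m}$ is the supremum, over unit vectors $f$, of the sum of the $m$ largest values $|\langle f,\phi^*\rangle|$. Thus (iii) gives $\sqrt{W_m}\le2C\sqrt m$. Conversely, the $k$-th largest value is at most $\sqrt{W_k}\,\|f\|/k$. This proves Theorem 5. □

**Remark 2.** If only the empty initial set is allowed, condition (iii) remains sufficient but is not necessary. For $q\ge1$, take orthonormal vectors $\psi_1,\dots,\psi_q,e_1,\dots,e_{q^2}$. Form a block from the $\psi_i$ and the normalizations of $e_k+\frac1{4q}\sum_i\psi_i$. Let $D$ be the orthogonal union of these blocks.

Its biorthogonal system is bounded, and $\psi_i^*=\psi_i-\frac1{4q}\sum_ke_k$. Hence $W_q\ge q^2/16$, and (iii) fails. However, the $\ell_1$ norm of the coefficients of a $k$-term combination is at most $\frac54\cdot\frac{\sqrt{17}}4<1.3$ times that of its $k$ corresponding orthonormal coordinates. Thus $\nu(k)\le1.3^2k$ for all $k$, and Corollary 1 gives $\|f_{Km}\|\le\sigma_m(f)$ for all $m$.
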